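# The Exact Tradeoff between Traffic and Accuracy in Federated Learning, and the Value of Rate Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression reduces the uplink traffic of Federated Learning (FL) at some cost in accuracy. Rate adaptation policies usually manage this cost by minimizing an upper bound for one training algorithm. We determine the cost exactly. For every smooth problem with a unique nondegenerate minimizer, convex or not, the least excess loss attainable with $n$ clients and $nR$ uploaded bits is $(\sigma^2+J(R)+o(1))/(2n)$, in the local minimax sense and over all interactive protocols. Here $\sigma^2$ is the variance of the normalized gradient at the optimum, and $J(R)$ is the least error of an unbiased $R$-bit code for that gradient. One protocol attains this limit for all data distributions. We express $J$ through ordinary distortion-rate functions and find the sharp constant when traffic is the bottleneck. We also determine how much rate adaptation can gain in dimension $d$. Varying the rate over time gains nothing to first order. The largest gain over the best fixed rate is $\Theta(\sqrt d)$ when the server mixes rates, and $\Theta(d)$ when clients choose their own message lengths.

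## I. Introduction

Federated Learning (FL) [2] trains a model on data that remain with the clients. A *parameter server* (PS) learns about these data only through uploads, which are expensive for large models. Clients therefore compress their updates, for example with PQ [3] or QSGD [4].

Cui, Su, Zhou and Liu [1] asked how a traffic budget should be spent to make the final model as accurate as possible. They bounded the error of FedAvg with unbiased compression and chose the number of bits in each round to minimize that bound. Their schedule follows the learning rate, so it favors early rounds. A different analysis [5] favors late rounds. Upper bounds for one algorithm leave three questions open. What accuracy does the budget really permit? Is anything lost by insisting on unbiased compression? How much can any adaptation of the rate gain?

We answer these questions for large client populations.

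1. **The exact tradeoff (Theorem 1).** For each learning problem and each budget, we find the optimal excess loss, including its leading constant. The converse allows arbitrary local computation, biased compression, error feedback and any number of rounds. An unbiased code that is the same for almost all clients attains it.
2. **The quantity that sets the traffic (Theorem 2).** When $C$ bits of traffic are the bottleneck, the optimal excess loss is asymptotic to $\Omega^2/(4C\ln2)$. Here $\Omega$ is the largest correlation of the normalized gradient with a subgaussian vector. It is not determined by the covariance of the gradient.
3. **The value of adaptation (Theorem 3).** For fixed $m$, restricting the PS to $m$ distinct rates costs a factor $\Theta(d^{1/(m+1)})$ in the worst case. Every policy in which the PS sets the rates can be a factor $\Theta(d)$ from optimal.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV states the tradeoff, Sec. V gives the optimal protocol, and Sec. VI compares fixed and adaptive rates. Sec. VII concludes. All proofs are in the appendices.

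## II. Related Works

Two lines of research lead to our problem: the design of compressors, and lower bounds for learning with few bits.

### A. FL Compression and Rate Adaptation

Besides the schedules of [1] and [5], Mitchell *et al.* [6] use entropy coding and rate-distortion measurements to tune FL compressors. Zukerman *et al.* [7] mix biased compressors of several precisions to obtain an unbiased one, and the mixtures in Sec. VI are of this kind. Albasyoni *et al.* [8] study the tradeoff between bits and error for a single compressor. Jiang *et al.* [9] obtain exact minimax results for unbiased one-bit compression. These works do not determine the best accuracy over all training protocols for a given problem.

### B. Limits of Learning with Few Bits

Worst-case rates are known up to constant or logarithmic factors for mean estimation [3] and for several classes of convex problems [10], [11], [12]. In particular, Acharya *et al.* [11] show that adapting a quantizer of fixed length does not improve these rates in most regimes. Chen *et al.* [13] give distribution-dependent bounds for estimating discrete distributions. Exact constants are known in particular parametric models, such as the Gaussian CEO problem [14] and one-bit location estimation [15]. Steinberger [16] develops an exact efficiency theory for parametric models under local privacy. To our knowledge, no earlier result gives the exact constant under a bit budget for general losses and unknown, nonparametric data distributions.

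Our proofs use several established ideas. Least favorable submodels and one-step estimators are classical [17], as is the van Trees inequality [18]. Barnes, Han and Özgür [19] decomposed the Fisher information of an interactive transcript over clients, and Barnes and Özgür [20] bounded it for subgaussian scores. We also use the entropy characterization of subgaussian laws [21] and the strong functional representation lemma [22]. The main new steps are a duality between least favorable submodels and unbiased codes, and a code that matches the subgaussian bound for every distribution.

## III. Background and System Model

This section defines the learning problem, the protocols we compare, and the codes that describe their performance.

### A. Federated Learning Basics

There are $n$ clients. Client $i$ holds a local dataset $\xi_i$, and $\xi_1,\dots,\xi_n$ are independent draws from a population $P$ on a standard Borel space. The local loss of a model $w$ is $f(w,\xi_i)$. Models lie in a compact convex set $\mathcal W\subset\mathbb R^d$, and the global loss is
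$$F_P(w)=\mathbb E_P f(w,\xi).$$
An output $\hat w\in\mathcal W$ has *excess loss* $\mathcal E_P=\mathbb E F_P(\hat w)-\min_{\mathcal W} F_P$.

The datasets of different clients may be arbitrarily dissimilar. The sampling scheme of [1] fits this model when clients are anonymous and stateless: $P$ puts mass $p_i$ on the $i$th dataset, and $n$ counts client selections.

### B. Compression with Rate Adaptation

All parties share a random seed $U$, independent of the data. We include private coins in $U$, which can only help the PS. At each step of a *protocol*, the PS either outputs $\hat w$ or names a client and a prefix-free binary codebook. Its decision depends on $U$ and the earlier replies. The client answers with a codeword that depends on its data, on $U$ and on the earlier replies. The protocol halts on every input. Its *traffic* is the total length of the replies. Computation and the downlink are free.

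We compare the following classes of protocols.

- For a nonempty set $\mathcal B$ of positive integers, *class $\mathcal B$* asks each client at most once. The reply has exactly $b$ bits, where the PS chooses $b\in\mathcal B$. Thus $\mathcal B=\{b\}$ means a fixed rate with arbitrary client participation. The class $\mathcal B=\mathbb N$ contains every schedule set by the PS.
- *Class $*$* contains all protocols. We allow $\mathcal B=*$ in the notation.

An *encoder* produces one message $M=e(\xi,U)$. In class $*$, its possible messages form a prefix-free set for each value of $U$. In class $\mathcal B$, they all have a length $b(U)\in\mathcal B\cup\{0\}$. Its *rate* is the expected length of $M$. A *code* is an encoder together with a reconstruction $Y\in\mathbb R^d$ that is a function of $(M,U)$. For a random vector $Z=Z(\xi)$, define
$$V_{\mathcal B}(Z,R)=\inf\{\mathbb E\|Y\|^2:\ \text{rate}\le R,\ \mathbb E[Y\mid\xi]=Z\},$$
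$$D_{\mathcal B}(Z,R)=\inf\{\mathbb E\|Y-Z\|^2:\ \text{rate}\le R\}.$$
The first infimum is over unbiased codes, and the second is the ordinary operational distortion-rate function. Both depend only on the law of $Z$ (Lemma 1).

**Table I. Notation list**

| Notation | Meaning |
|---|---|
| $n,\ d$ | number of clients, model dimension |
| $R,\ C=nR$ | average bits per client, total traffic budget |
| $X,\ \sigma^2$ | normalized gradient at the optimum, its variance |
| $V_{\mathcal B}$ | least second moment of an unbiased code |
| $D_{\mathcal B}$ | least error of an arbitrary code |
| $W_2$ | quadratic Wasserstein distance |

## IV. Convergence Analysis under a Traffic Budget

We make two regularity assumptions. Neither requires convexity.

**Assumption 1.** There is $L\ge1$ such that, for every $\xi$, the loss $f(\cdot,\xi)$ is twice differentiable on $\mathcal W$, the quantities $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $L$, and $\nabla^2 f$ is $L$-Lipschitz.

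**Assumption 2.** $F_P$ has a unique minimizer $w^*$. It lies in the interior of $\mathcal W$, and $H=\nabla^2F_P(w^*)$ is positive definite.

The *normalized gradient* and its variance are
$$X=H^{-1/2}\nabla f(w^*,\xi),\qquad \sigma^2=\mathbb E\|X\|^2 .$$
Note that $\mathbb EX=0$. A protocol designed for a single $P$ could simply output $w^*$. As usual in efficiency theory, we exclude this by evaluating protocols on an arbitrarily small neighborhood
$$\mathcal N_\delta=\{Q:\ |dQ/dP-1|\le\delta\}.$$

### A. The Exact Tradeoff

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix a class $\mathcal B$ and $R>0$, and put $V=V_{\mathcal B}(X,R)$.*

*(a) Let $\delta>0$. Every sequence of protocols in the class with expected traffic at most $nR$ under all $Q\in\mathcal N_\delta$ satisfies*
$$\liminf_{n\to\infty}\ n\sup_{Q\in\mathcal N_\delta}\mathcal E_Q\ \ge\ V/2 .$$

*(b) There is a sequence of protocols in the class that does not depend on $P$, has expected traffic at most $nR$ under every distribution, and satisfies*
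$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ n\sup_{Q\in\mathcal N_\delta}\mathcal E_Q\ =\ V/2 .$$

*(c) We have $V=\sigma^2+J(R)$, where*
$$J(R)=\sup_\nu\big\{D_{\mathcal B}(\nu,R)-W_2^2(\nu,\mathrm{law}(X))\big\}\tag{1}$$
*and $\nu$ ranges over laws on $\mathbb R^d$ with finite second moment.*

The proof, in Appendix A, shows that finding the hardest perturbation of $P$ is the convex dual of finding the best unbiased code.

**Remark:** The term $\sigma^2/(2n)$ is the classical limit without compression. The quantity $J(R)$ equals the least value of $\mathbb E\|Y-X\|^2$ over unbiased codes. Unbiasedness, which is an assumption in [1], therefore costs nothing. However, no learning rate appears in the optimal objective. In the optimal protocol all but $o(n)$ clients use the same code, so varying the rate over time has no first-order benefit.

### B. Evaluating the Tradeoff

Let
$$V^{\mathrm I}(X,r)=\inf\{\mathbb E\|Y\|^2:\ \mathbb E[Y\mid X]=X,\ I(X;Y)\le r\text{ bits}\}.$$
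Call a random vector $S$ *subgaussian* if $\mathbb Ee^{\langle u,S\rangle}\le e^{\|u\|^2/2}$ for all $u$. Define
$$\Omega=\Omega(X)=\sup\mathbb E\langle X,S\rangle ,$$
where the supremum is over all subgaussian $S$ and all couplings of $S$ with $X$.

**Theorem 2.** *Let $X$ have mean zero and a finite third moment. For every $R>0$,*
$$V_*(X,R)\ \ge\ \max\Big\{\sigma^2,\ \frac{\sigma^2}{R},\ \frac{\Omega^2}{2R\ln2}\Big\}.\tag{2}$$
*If $R^-=R-\log_2(R+1)-5$ is positive, then*
$$V^{\mathrm I}(X,R)\le V_*(X,R)\le\frac{R}{R^-}\,V^{\mathrm I}(X,R),\tag{3}$$
$$V_*(X,R)\le\sigma^2+\frac{\Omega^2}{2R^-\ln2}.\tag{4}$$

The main step is to represent $X$ by Poisson intensities at a cost that matches the last term of (2). See Appendix B.

**Remark:** By (3), $V^{\mathrm I}$ gives the optimal constant with relative error $O(\log R/R)$, uniformly over dimensions and distributions. By (2) and (4), when $1\ll R\ll\Omega^2/\sigma^2$, the optimal excess loss is asymptotic to
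$$\frac{\Omega^2}{4C\ln 2}.$$

Two recent results help to interpret $\Omega$, although our proofs do not use them. Van Handel [23, Corollary 1.2] shows that every subgaussian $S$ can be written as $c\,\mathbb E[G\mid S]$, with $G$ standard Gaussian and $c$ universal. Hence $\Omega$ is within a universal factor of the supremum of $\mathbb E\langle X,G\rangle$ over couplings. For finitely supported $X$, Liu [24, Theorems 1 and 3] shows that this supremum is within a universal factor of $\int_0^\infty\sqrt{r_X(\epsilon)}\,d\epsilon$, where $r_X(\epsilon)$ is the rate-distortion function at root-mean-square error $\epsilon$. The required traffic thus depends on the compressibility of the gradient at all precisions.

## V. Optimal Rate Adaptation for Model Compression

### A. Optimal Rate Adaptation Framework

We now describe the protocol of Theorem 1(b). It spends a vanishing share of the budget on learning which code to use.

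To *query* a function $\phi(\xi)\in[-L,L]$, the PS contacts $\lceil n^{3/4}\rceil$ new clients. Each rounds $\phi(\xi)$ to $\pm L$ without bias and sends the resulting bit, padded to an allowed length. The PS averages the answers. Put $\alpha=n^{-1/3}$.

1. **Locate the minimum.** Query $f(w,\cdot)$ on an $n^{-1/(8d)}$-net of $\mathcal W$ with $O(n^{1/8})$ points. Let $w_0$ have the smallest answer.
2. **Refine it.** Take $\lceil\log_2n\rceil$ Newton steps from $w_0$, querying the entries of the gradient and the symmetric Hessian. Call the result $\tilde w$, and query the Hessian there to obtain $\hat H$. If an iterate leaves $\mathcal W$ or a Hessian estimate is not positive definite, stop and output $w_0$.
3. **Learn the gradient law.** Let $z$ be the unbiased coordinatewise rounding of $\nabla f(\tilde w,\xi)$ to $(\ln n)^{-1}\mathbb Z^d$. It lies in a known bounded set $\mathcal A$ of size $O((\ln n)^d)$. For each $a\in\mathcal A$, query $\Pr(z=a\mid\xi)$ to obtain $\hat p(a)$. Set $\tilde p(a)=(\max\{\hat p(a),0\}+\alpha)/\omega$, where $\omega$ makes $\tilde p$ a probability vector.
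4. **Compress and update.** Let $\tilde Z=\hat H^{-1/2}\tilde z$ with $\tilde z\sim\tilde p$. Choose an unbiased code for $\tilde Z$ with rate at most $R$ and second moment at most $V_{\mathcal B}(\tilde Z,R)+\alpha$. Then $n'=\lfloor n-n^{15/16}\rfloor$ new clients apply it to their own $\hat H^{-1/2}z$, with independent seeds. Let $\bar Y$ be the average reconstruction. Output the projection of $\tilde w-\hat H^{-1/2}\bar Y$ onto $\{w\in\mathcal W:\|w-\tilde w\|\le n^{-1/4}\}$ in the norm $\|\hat H^{1/2}\cdot\|$.

### B. Implementation Issues and Case Studies

The protocol needs $O(\log n)$ rounds. Its guarantee is asymptotic at fixed $d$: Steps 1 and 3 require $n$ to be at least exponential in $d$, and we do not claim that the code in Step 4 can be found efficiently. Its role is to show that the converse is exact. Two examples illustrate the resulting benchmark.

**1) Dense gradient noise.** Let $\Sigma$ be the covariance of $X$. A subgaussian vector has covariance at most $I$, so Cauchy–Schwarz in the eigenbasis of $\Sigma$ gives $\Omega\le\operatorname{tr}\Sigma^{1/2}$. Equality holds when $X=\Sigma^{1/2}S$ and $S$ has independent sign or standard Gaussian coordinates. For isotropic Gaussian $X$, the known formula [25] is $V^{\mathrm I}=\sigma^2/(1-2^{-2R/d})$. By (3) and the continuity in Lemma 1(c), a budget of one bit per coordinate multiplies the optimal excess loss by $4/3+O(\log d/d)$ in the limit of such noise.

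**2) Sparse gradient noise.** If $X$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$, the subgaussian maximal inequality gives $\Omega^2\le2\ln(2d)$. The uniform law on $\{\pm d^{-1/2}\}^d$ has the same covariance, but $\Omega^2=d$. These two problems are equally hard without compression, while their traffic requirements differ by a factor of order at least $d/\ln d$ when traffic is the bottleneck.

## VI. Performance Evaluation

Our comparison of policies is analytical. By Theorem 1, the ratio of the optimal excess losses in two classes is the ratio of their values of $V$. Every bounded mean-zero $X$ occurs as a normalized gradient: take $f(w,\xi)=\|w-\xi\|^2/2$ on the unit ball, with $\xi=-X$.

For $X\ne0$, let $\kappa=\operatorname{ess\,sup}\|X\|/\sigma$. Call $X$ *moderate* if $\log_2\kappa\le2^{\sqrt d}$. This excludes only doubly exponential dynamic ranges.

**Theorem 3.** *Let $d,m\ge1$. There is a universal $c>0$ for which the following hold.*

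*(a) There is a set $\mathcal B$ of at most $m$ lengths such that, for all moderate $X$ and all $R>0$,*
$$V_{\mathcal B}(X,R)\le140\,d^{1/(m+1)}\,V_{\mathbb N}(X,R).$$
*Conversely, there is an $X$ with $\kappa\le3$ such that, for every $\mathcal B$ with at most $m$ lengths and all $R\le1$,*
$$V_{\mathcal B}(X,R)\ge c\,m^{-2}d^{1/(m+1)}\,V_{\mathbb N}(X,R).$$

*(b) For all moderate $X$ and all $R>0$, $V_{\{4d\}}(X,R)\le36\,d\,V_*(X,R)$. Conversely, there is an $X$ with $\kappa=\sqrt d$ such that $V_{\mathbb N}(X,R)\ge(d/3)\,V_*(X,R)$ for all $R\le2$.*

The hard gradient in (a) has $m+1$ components, each of which needs its own message length. Appendix C gives the details.

**Remark:** Taking $m=1$ shows that rate adaptation by the PS, the idea proposed in [1], can improve on the best fixed rate by a factor of order $\sqrt d$ and no more. The gain comes from using different lengths for different components of the gradient, and the order in which the lengths are used is irrelevant. Part (b) shows that a larger gain is available when the length depends on the client's data.

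## VII. Conclusion

We determined the exact first-order tradeoff between uplink traffic and accuracy for regular FL problems. It equals the tradeoff of one unbiased code for the normalized gradient. This gave the sharp constant under scarce traffic and the largest possible gains from rate adaptation.

The results concern large populations at fixed dimension. They do not describe the early phase of training, where schedules such as those of [1] may help. It remains open to find efficiently computable codes that approach the limit with polynomially many clients for structured gradient distributions.

## Appendix A: Proof of Theorem 1

We fix the class and omit its subscript. Write $\|Z\|_3=(\mathbb E\|Z\|^3)^{1/3}$. For square-integrable $S=S(\xi)$, define
$$\Gamma(S,R)=\sup_{\text{rate}\le R}\mathbb E\big\|\mathbb E[S\mid M,U]\big\|^2=\mathbb E\|S\|^2-D(S,R).$$

**Lemma 1.**

*(a) If $T$ is a function of $\xi$, then $V(\mathbb E[Z\mid T],R)\le V(Z,R)$. Moreover, $V$, $\Gamma$ and $D$ depend only on the law of their first argument.*

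*(b) For $a\ge1$, we have $V(Z,R/a)\le aV(Z,R)$ and $\Gamma(S,aR)\le a\Gamma(S,R)$.*

*(c) The map $Z\mapsto\sqrt{V(Z,R)}$ is a seminorm. If $b$ is an allowed length, then $V(Z,R)\le6d^2\max\{1,b/R\}\|Z\|_3^2$.*

*Proof.* (a) Use extra randomness to draw $\xi'$ from the conditional law of $\xi$ given $T$, and encode $\xi'$. The rate and second moment are unchanged, and the reconstruction has conditional mean $\mathbb E[Z\mid T]$. Taking $T=Z$ or $T=S$ shows that the encoder only needs to see the vector being described.

(b) Use the encoder with probability $1/a$, and otherwise stay silent. For the first inequality, output $aY$ when the encoder is used and $0$ otherwise.

(c) Choosing randomly between two codes shows that $V$ is convex in $Z$. Also $V(tZ,R)=t^2V(Z,R)$. These properties make $\sqrt V$ a seminorm.

For the bound, suppose $\|Z\|_3=1$. The seed contains a uniform coordinate $j$ and a number $u$ with density $g(u)=\frac12(1+|u|)^{-2}$. The client reports whether $u$ lies between $0$ and $Z_j$. If it does, put $Y=d\operatorname{sgn}(u)e_j/g(u)$, and otherwise put $Y=0$. This code is unbiased, and
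$$\mathbb E\|Y\|^2\le\tfrac23d^2\,\mathbb E(1+\|Z\|)^3\le6d^2.$$
Pad the bit to length $b$ and apply (b). ∎

**Lemma 2.** *If $\mathbb EX=0$ and $\|X\|_3<\infty$, then*
$$V(X,R)=\sup_S\{2\mathbb E\langle X,S\rangle-\Gamma(S,R)\}.\tag{5}$$
*The supremum may be taken over all square-integrable $S$ coupled with $X$, or only over finitely valued, mean-zero functions of $X$.*

*Proof.* Given any coupling, regard $(X,S)$ as the client's data. For an unbiased code,
$$2\mathbb E\langle X,S\rangle=2\mathbb E\langle Y,\mathbb E[S\mid M,U]\rangle\le\mathbb E\|Y\|^2+\Gamma(S,R).$$
Thus the supremum is at most $V(X,R)$.

For the converse, let $T$ be a finitely valued function of $X$, and put $X'=\mathbb E[X\mid T]$. On the finite-dimensional space of $\mathbb R^d$-valued functions of $T$, the function $V(\cdot,R)$ is finite and convex. Let $2S$ be a subgradient at $X'$ for the inner product $\mathbb E\langle\cdot,\cdot\rangle$.

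For any encoder of rate at most $R$, put $Y=\mathbb E[S\mid M,U]$ and $Z=\mathbb E[Y\mid T]$. Lemma 1(a) gives $V(Z,R)\le\mathbb E\|Y\|^2$. Also $\mathbb E\langle Z,S\rangle=\mathbb E\|Y\|^2$. The subgradient inequality yields
$$V(X',R)\le V(Z,R)+2\mathbb E\langle X'-Z,S\rangle\le2\mathbb E\langle X,S\rangle-\mathbb E\|Y\|^2 .$$
Optimizing the encoder gives $V(X',R)\le2\mathbb E\langle X,S\rangle-\Gamma(S,R)$. Centering $S$ preserves the first term and does not increase $\Gamma$. Finally, choose $T$ so that $\|X-X'\|_3\to0$, and use Lemma 1(c). ∎

The expression in (5) equals $\sigma^2+D(S,R)-\mathbb E\|X-S\|^2$. Optimizing over couplings proves **part (c)** of the theorem. Rescaling $S$ in (5) also gives the following bound, which we use later:
$$\Gamma(S,R)\le\beta\quad\Longrightarrow\quad V(X,R)\ge(\mathbb E\langle X,S\rangle)^2/\beta.\tag{6}$$

**Lemma 3.** *Let a protocol have expected traffic at most $nR$, and let $\Pi$ consist of its seed and replies. For bounded, mean-zero $S$,*
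$$\mathbb E\Big\|\mathbb E\Big[\sum_{i=1}^nS(\xi_i)\,\Big|\,\Pi\Big]\Big\|^2\le n\,\Gamma(S,R).$$

*Proof.* Given $U$, the inputs that produce a given sequence of replies form a product set. Hence the $\xi_i$ are conditionally independent given $\Pi$. For $i\ne j$,
$$\mathbb E\big\langle\mathbb E[S(\xi_i)\mid\Pi],\mathbb E[S(\xi_j)\mid\Pi]\big\rangle=\mathbb E\langle S(\xi_i),S(\xi_j)\rangle=0 .$$

Let $M_i$ be the concatenation of client $i$'s replies, and let $U_i=(U,(\xi_j)_{j\ne i})$. Given $U_i$, the whole run can be reconstructed by reading $M_i$ from left to right, because every codebook is prefix-free. The reconstruction halts having read exactly $M_i$. Therefore the possible values of $M_i$ are prefix-free, and $\Pi$ is a function of $(M_i,U_i)$. In class $\mathcal B\ne*$, the length of $M_i$ is determined by $U_i$.

So $M_i$ is an encoder of the class, with a seed $U_i$ independent of $\xi_i$. Choosing $i$ uniformly at random gives an encoder of rate at most $R$. By Jensen's inequality, the average of the $n$ diagonal terms is at most $\Gamma(S,R)$. ∎

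**Local regularity.** For $Q\in\mathcal N_\delta$, the functions $F_Q$ and $F_P$ differ by at most $\delta L$, as do their gradients and Hessians. Fix $\epsilon\in(0,\frac12]$. By Assumption 2 and compactness, there are $\gamma,\delta_0>0$ and an open ball $\mathcal O\subset\mathcal W$ around $w^*$ such that, for all $Q\in\mathcal N_{\delta_0}$,
$$\nabla^2F_Q\succeq(1-\epsilon)H\ \text{ on }\mathcal O,\qquad F_Q-\min F_Q\ge\gamma\ \text{ off }\mathcal O.\tag{7}$$
Thus $F_Q$ has a unique minimizer $w_Q\in\mathcal O$. Since $\|\nabla F_Q(w^*)\|\le\delta L$, we have $\|w_Q-w^*\|=O(\delta)$ on $\mathcal N_\delta$.

**Proof of part (a).** Fix a finitely valued, mean-zero $S=S(\xi)$, and put $a=\mathbb E\langle X,S\rangle$. For small $\theta\in\mathbb R^d$, define
$$dQ_\theta=(1+\langle\theta,S\rangle)\,dP,\qquad\psi(\theta)=-H^{1/2}(w_{Q_\theta}-w^*).$$
Apply the implicit function theorem to $\nabla F_{Q_\theta}(w)=0$. It shows that $\psi$ is continuously differentiable near $0$, with Jacobian $\mathbb E[XS^\top]$ at $0$. Choose a ball $\Theta$ around $0$ on which
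$$|\langle\theta,S\rangle|\le\min\{\epsilon,\delta,\delta_0\},\qquad\operatorname{div}\psi\ge a-\epsilon,\qquad\|\psi\|\le\sqrt{\gamma/2}.$$

Let $\hat\psi$ be the projection of $-H^{1/2}(\hat w-w^*)$ onto the centered ball of radius $\sqrt{\gamma/2}$. Then
$$F_{Q_\theta}(\hat w)-\min F_{Q_\theta}\ge\tfrac{1-\epsilon}2\|\hat\psi-\psi(\theta)\|^2.\tag{8}$$
For $\hat w\in\mathcal O$, this follows from the Hessian bound in (7) and the nonexpansiveness of projections. Otherwise the left side is at least $\gamma$, while $\|\hat\psi-\psi\|^2\le2\gamma$.

The score of one client is $s_\theta=S/(1+\langle\theta,S\rangle)$, which has mean zero under $Q_\theta$. For any encoder, Bayes' rule gives
$$\mathbb E_{Q_\theta}\big\|\mathbb E_{Q_\theta}[s_\theta\mid M,U]\big\|^2=\mathbb E_P\frac{\|\mathbb E_P[S\mid M,U]\|^2}{1+\langle\theta,\mathbb E_P[S\mid M,U]\rangle}.$$
An encoder of rate at most $R$ under $Q_\theta$ has rate at most $R/(1-\epsilon)$ under $P$. By Lemma 1(b), the displayed quantity is then at most $(1-\epsilon)^{-2}\Gamma(S,R)$, with $\Gamma$ computed under $P$.

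Draw $\theta$ from a smooth density $\pi$ that is compactly supported in $\Theta$ and has finite Fisher information $I_\pi$. Put
$$\Xi=\nabla\ln\pi(\theta)+\mathbb E\Big[\sum_is_\theta(\xi_i)\,\Big|\,\Pi,\theta\Big].$$
The second term has mean zero given $\theta$. Lemma 3, applied under each $Q_\theta$, gives
$$\mathbb E\|\Xi\|^2\le I_\pi+n(1-\epsilon)^{-2}\Gamma(S,R).$$
Integration by parts in $\theta$ against the joint density $\pi(\theta)\prod_i(1+\langle\theta,S(\xi_i)\rangle)$ gives $\mathbb E\langle\hat\psi-\psi,\Xi\rangle=\mathbb E\operatorname{div}\psi$. Consequently,
$$2(a-\epsilon)\le n\,\mathbb E\|\hat\psi-\psi\|^2+\mathbb E\|\Xi\|^2/n .$$
Together with (8), this yields
$$\liminf_n\ 2n\sup_{Q\in\mathcal N_\delta}\mathcal E_Q\ge(1-\epsilon)\big[2(a-\epsilon)-(1-\epsilon)^{-2}\Gamma(S,R)\big].$$
Let $\epsilon\to0$, and take the supremum over $S$ using Lemma 2. ∎

**Proof of part (b).** Use the protocol of Sec. V-A for large $n$, and send nothing for the finitely many other $n$. Steps 1–3 make $O(n^{1/8})$ queries, so they use $O(n^{7/8})$ clients and bits. Let $\mathcal G$ be the event that every answer is within $\alpha$ of its mean. By Hoeffding's inequality, each query fails with conditional probability at most $2\exp(-n^{1/12}/(2L^2))$. Hence $\Pr(\mathcal G^c)$ decays faster than every power of $n$, uniformly over distributions.

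*Traffic.* Let $p$ be the law of $z$ for a new client, given Steps 1–3. On $\mathcal G$,
$$p\le\omega\tilde p,\qquad1\le\omega\le1+2\alpha|\mathcal A|.\tag{9}$$
Each client in Step 4 then sends at most $\omega R$ bits in expectation. Off $\mathcal G$, it sends at most $R/\min_a\tilde p(a)$ bits in expectation, which is polynomial in $n$. The expected total is at most
$$n'(1+2\alpha|\mathcal A|)R+O(n^{7/8}),$$
and this is below $nR$ for large $n$.

*Accuracy.* Fix a small $\delta$. The estimates below are uniform over $Q\in\mathcal N_\delta$. The loss is bounded, so $\mathcal G^c$ contributes $o(1/n)$. Condition on an outcome of Steps 1–3 in $\mathcal G$.

Step 1 gives $F_Q(w_0)-\min F_Q=o(1)$, so (7) gives $\|w_0-w_Q\|=o(1)$. Because the Hessian is Lipschitz and uniformly positive definite near $w_Q$, the Newton errors satisfy
$$e_{j+1}=O(e_j^2+\alpha e_j+\alpha).$$
For large $n$ this implies $e_{j+1}\le e_j/2+O(\alpha)$. Therefore Step 2 does not stop early, and
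$$\|\tilde w-w_Q\|=O(\alpha),\qquad\|\hat H-\nabla^2F_Q(w_Q)\|=O(\alpha).$$

Since $\tilde p$ is positive on $\mathcal A$, the code is unbiased at every possible input. Thus
$$\mathbb E\bar Y=\hat H^{-1/2}\nabla F_Q(\tilde w)=\hat H^{1/2}(\tilde w-w_Q)+O(\alpha^2).$$
By (9), the variance of $\bar Y$ is at most $\omega(V(\tilde Z,R)+\alpha)/n'$.

The set onto which Step 4 projects is convex and contains $w_Q$. On this set, $\nabla^2F_Q\preceq(1+o(1))\hat H$. The conditional excess loss is therefore at most
$$\frac{1+o(1)}2\,\mathbb E\big\|\hat H^{1/2}(\tilde w-w_Q)-\bar Y\big\|^2\le\frac{1+o(1)}{2n}\big(V(\tilde Z,R)+\alpha\big)+O(n^{-4/3}).$$

It remains to compare $\tilde Z$ with $X$. Both are uniformly bounded. The total variation distance between $\tilde p$ and $p$ is $o(1)$ by (9), and that between $Q$ and $P$ is at most $\delta$. The rounding error is at most $\sqrt d/\ln n$. The differences $\tilde w-w^*$ and $\hat H-H$ are $O(\delta)+o(1)$. Hence there is a coupling with $\|\tilde Z-X\|_3=O(\delta^{1/3})+o(1)$. Lemma 1(c) gives the required upper bound as $\delta\to0$, and part (a) gives equality. ∎

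## Appendix B: Proof of Theorem 2

**Proof of (2).** A prefix-free set that contains the empty word contains no other word. An encoder of rate at most $R$ is therefore informative with probability at most $\min\{1,R\}$, and this event depends only on the seed. So $\Gamma(X,R)\le\sigma^2\min\{1,R\}$, and (6) gives the first two bounds.

Let $S$ be subgaussian and let $A$ have probability $p>0$. Jensen's inequality gives $p\,e^{\langle u,\mathbb E[S\mid A]\rangle}\le e^{\|u\|^2/2}$. Taking $u=\mathbb E[S\mid A]$ yields
$$\|\mathbb E[S\mid A]\|^2\le2\ln(1/p).\tag{10}$$
Average this over the messages for each seed. The entropy of a prefix-free message, in bits, is at most its expected length. Hence $\Gamma(S,R)\le2R\ln2$, and (6) gives the third bound.

**Proof of (3).** Every code satisfies $I(X;Y)\le H(M\mid U)\le R$, where $H(\cdot\mid\cdot)$ is conditional entropy in bits. This gives the left inequality.

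The strong functional representation lemma [22, Theorem 1] states that if $I(X;Y)=r<\infty$ bits, then $Y$ can be realized as a function of $(X,U)$, with $U$ independent of $X$ and
$$H(Y\mid U)\le r+\log_2(r+1)+4.$$
A prefix-free code for $Y$ given $U$ needs at most one further bit on average. Therefore
$$V_*(X,R)\le V^{\mathrm I}(X,R^-).\tag{11}$$
Using a channel with probability $R^-/R$ and rescaling its output gives $V^{\mathrm I}(X,R^-)\le(R/R^-)V^{\mathrm I}(X,R)$. This proves (3).

**Proof of (4).** First let $X\ne0$ have finite support. Consider the space of mean-zero maps from this support to $\mathbb R^d$, with inner product $\mathbb E\langle\cdot,\cdot\rangle$. For a nonconstant function $h\ge0$ with $\mathbb Eh=1$, put $\operatorname{Ent}(h)=\mathbb E[h\ln h]>0$. Call
$$\frac{(h-1)\,y}{\sqrt{2\operatorname{Ent}(h)}},\qquad\|y\|=1,$$
an *atom*. The atoms form a symmetric spanning set. Let $\|Z\|_{\rm at}$ be the infimum of $\sum_jc_j$ over finite representations of $Z$ as a combination of atoms with weights $c_j>0$. This is a finite seminorm.

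We claim that $\|X\|_{\rm at}\le\Omega$. By the Hahn–Banach theorem, there is a mean-zero $S$ with $\mathbb E\langle X,S\rangle=\|X\|_{\rm at}$ whose inner product with every atom is at most $1$. Thus $\|\mathbb E[hS]\|\le\sqrt{2\operatorname{Ent}(h)}$ for every density $h$. Taking $h$ proportional to $e^{\langle u,S\rangle}$, as in [21], gives
$$\ln\mathbb Ee^{\langle u,S\rangle}=\langle u,\mathbb E[hS]\rangle-\operatorname{Ent}(h)\le\|u\|\sqrt{2\operatorname{Ent}(h)}-\operatorname{Ent}(h)\le\|u\|^2/2 .$$
So $S$ is subgaussian, which proves the claim.

For any $\epsilon>0$, we can therefore write
$$X=\sum_jc_j\frac{(h_j(X)-1)\,y_j}{\sqrt{2E_j}},\qquad E_j=\operatorname{Ent}(h_j),\qquad\bar c=\sum_jc_j\le\Omega+\epsilon.$$
Put $\tau=R^-\ln2/\bar c$ and $a_j=\tau c_j/E_j$. Given $X$, draw independent Poisson variables $N_j$ with means $a_jh_j(X)$, and set
$$Y=\frac1\tau\sum_j\sqrt{E_j/2}\,(N_j-a_j)\,y_j.$$
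Then $\mathbb E[Y\mid X]=X$, and
$$\mathbb E\|Y-X\|^2=\sum_j\frac{E_ja_j}{2\tau^2}=\frac{\bar c^{\,2}}{2R^-\ln2}.$$

Mutual information is at most the average divergence from any fixed output law. Choosing independent Poisson variables with means $a_j$ as that law gives, in nats,
$$I(X;Y)\le\sum_ja_j\,\mathbb E[h_j\ln h_j-h_j+1]=\tau\bar c=R^-\ln2 .$$
Now (11) proves (4) as $\epsilon\to0$.

For general $X$, apply this result to finitely valued conditional expectations $X'$ that converge to $X$ in $\|\cdot\|_3$. Their variances are at most $\sigma^2$. Also $\Omega(X')\le\Omega(X)$: any $S$ coupled with $X'$ can be taken conditionally independent of $X$ given $X'$, and then $\mathbb E\langle X,S\rangle=\mathbb E\langle X',S\rangle$. Lemma 1(c) completes the proof. ∎

## Appendix C: Proof of Theorem 3

We need one general code and one hard distribution.

**Lemma 4.** *Let $X$ be moderate, let $\|Z\|\le\kappa\sigma$, and let $k\ge\sqrt d$ be an integer. There is an unbiased code for $Z$ with exactly $4k$ bits and*
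$$\mathbb E\|Y\|^2\le\mathbb E\|Z\|^2+\frac{\pi d}{2k}\Big(4\mathbb E\|Z\|^2+\frac{\sigma^2}k\Big).$$

*Proof.* Send the least integer $i\ge0$ such that $\rho=2^i\sigma/\sqrt k$ is at least $\|Z\|$. Since $i\le2^k+k<2^{3k}$, this takes $3k$ bits. Moreover, $\rho^2\le4\|Z\|^2+\sigma^2/k$.

Next choose a random unit vector $t$ with conditional mean $Z/\rho$. Send $s=\operatorname{sgn}\langle t,G\rangle$, where $G$ is an independent shared standard Gaussian vector. The estimate $\rho\sqrt{\pi/2}\,sG$ has conditional mean $Z$ and conditional second moment $\pi d\rho^2/2$. Average $k$ independent repetitions. ∎

**Lemma 5.** *Let $k\ge1$ and $d'\ge20$ be integers. There is a mean-zero $S\in\mathbb R^{d'}$, which is a function of a uniform index in $\{1,\dots,2^kd'\}$, with*
$$\|S\|\le2\sqrt{d'},\qquad d'/2\le\mathbb E\|S\|^2\le d'.$$
*Every $b$-bit function $M$ of the index with $b\le k$ satisfies $\mathbb E\|\mathbb E[S\mid M]\|^2\le18b$.*

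*Proof.* Put $N=2^kd'$ and draw $s_1,\dots,s_N$ independently and uniformly from $\{\pm1\}^{d'}$. A subgaussian vector $W\in\mathbb R^{d'}$ satisfies
$$\mathbb Ee^{\|W\|^2/4}=\mathbb Ee^{\langle G,W\rangle/\sqrt2}\le\mathbb Ee^{\|G\|^2/4}=2^{d'/2}.$$
Apply this to $t^{-1/2}\sum_{i\in A}s_i$, where $|A|=t$. By Markov's inequality, the bound
$$\frac1{tN}\Big\|\sum_{i\in A}s_i\Big\|^2\le\frac{4d'}N+\frac{8t}N\ln\frac{eN}t\tag{12}$$
fails with probability at most $(eN/t)^{-2t}$. There are at most $(eN/t)^t$ sets of size $t$, and $\sum_{t\ge1}e^{-t}<1$. We can thus fix points for which (12) holds for all nonempty $A$.

Let $I$ be the uniform index. For $1\le b\le k$, summing (12) over the cells of $M$ gives
$$\mathbb E\|\mathbb E[s_I\mid M]\|^2\le4+8(1+b\ln2)\le18b.$$
Taking $t=N$ in (12) gives $\|\mathbb Es_I\|^2\le10$. Hence $S=s_I-\mathbb Es_I$ has all the stated properties, including the case $b=0$. ∎

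**Upper bound in (a).** Put $q=\lceil d^{1/(m+1)}\rceil$, $k=q^m$ and $\mathcal B=\{4q,4q^2,\dots,4q^m\}$. Then $k\ge\sqrt d$ and $d/k\le q$. Take an unbiased code for $X$ in class $\mathbb N$, with rate at most $R$ and second moment $v$. It suffices to show that $V_{\mathcal B}(X,R)\le70qv$.

We first reduce to a code that is never silent. Let $\lambda=\Pr(b(U)>0)$, which is positive because $X\ne0$. Condition the seed on $b(U)>0$ and output $\lambda Y+\mathbb E[Y\mathbf 1_{b(U)=0}]$, where the expectation refers to the original code. The new code is unbiased and has rate at most $R/\lambda$. Its output has mean zero, so its second moment is at most $\lambda v$. By Lemma 1(b), the claim for the new code implies the claim for the old one. We may therefore assume that $b(U)\ge1$, and hence that $R\ge1$.

Put $Z_0=\mathbb E[Y\mathbf 1_{b(U)>k}\mid\xi]$ and $p=\min\{1,R/k\}$. The event $b(U)>k$ is independent of $\xi$ and has probability at most $p$. Cauchy–Schwarz gives $\mathbb E\|Z_0\|^2\le pv$. Define
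$$Z_1=(X-Z_0)\mathbf 1_{\|Z_0\|\le\kappa\sigma},\qquad Z_2=X-Z_1.$$

To encode $Z_1$, stay silent and output $0$ when $b(U)>k$. Otherwise send the original message and the indicator above, and output $Y$ times that indicator. These $b(U)+1$ bits can be padded to a length in $\mathcal B$ that is at most $4q\,b(U)$. Lemma 1(b) gives $V_{\mathcal B}(Z_1,R)\le4qv$.

The other part satisfies $\|Z_2\|\le\min\{\kappa\sigma,\|Z_0\|\}$. Since $\sigma^2\le v$ and $1/k\le p$, Lemma 4 gives a $4k$-bit code for $Z_2$ with second moment at most $10qpv$. Lemma 1(b) then gives $V_{\mathcal B}(Z_2,R)\le40qv$. By the seminorm property,
$$V_{\mathcal B}(X,R)\le(2+\sqrt{40})^2qv\le70qv.$$

**Lower bound in (a).** Now put $q=\lfloor d^{1/(m+1)}\rfloor$. If $q\le4$, the claim follows from $V_{\mathcal B}\ge V_{\mathbb N}$ when $c$ is small. Assume $q\ge5$.

Let $X_0$ be uniform on $\{\pm e_1\}$. For $1\le j\le m$, take $S_j$ from Lemma 5 with $k=q^j$ and $d'=q^{j+1}$, embedded in $\mathbb R^d$. Make these vectors independent, and set
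$$X_j=q^{-j-1/2}S_j,\qquad X=\sum_{j=0}^mX_j .$$
Then $\sigma\ge1$ and $\|X\|\le1+2\sum_{j\ge1}q^{-j/2}\le3$.

For $j\ge1$, the vector $X_j$ can be sent exactly with $3q^j$ bits, and $\mathbb E\|X_j\|^2\le q^{-j}$. One bit describes $X_0$. By Lemma 1, for $R\le1$,
$$V_{\mathbb N}(X,R)\le3(m+1)^2/R.\tag{13}$$

A set $\mathcal B$ of at most $m$ lengths misses one of the $m+1$ intervals $[q^j,q^{j+1})$, $0\le j\le m$.

- If it misses the interval with $j=0$, the client speaks with probability at most $R/q$. Then $\Gamma(X_0,R)\le R/q$, and (6) gives $V_{\mathcal B}(X,R)\ge q/R$.
- Suppose it misses an interval with $j\ge1$. Given the seed, a message of length $b<q^j$ contributes at most $18b$ to $\Gamma(S_j,R)$, by Lemma 5. A message of length $b\ge q^{j+1}$ contributes at most $\mathbb E\|S_j\|^2\le b$. Thus $\Gamma(S_j,R)\le18R$. Since $\mathbb E\langle X,S_j\rangle\ge\sqrt q/2$, (6) gives $V_{\mathcal B}(X,R)\ge q/(72R)$.

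Comparison with (13) proves the claim.

**Proof of (b).** Lemma 4 with $Z=X$ and $k=d$ gives a $4d$-bit code with second moment at most $9\sigma^2$. By Lemma 1(b) and (2),
$$V_{\{4d\}}(X,R)\le9\sigma^2\max\{1,4d/R\}\le36\,d\,V_*(X,R).$$

For the converse, let $X=B\zeta$, where $B$ is Bernoulli with mean $1/d$ and $\zeta$ is independent and uniform on $\{\pm1\}^d$. Then $\sigma=1$ and $\kappa=\sqrt d$. Sending $B$, followed by $\zeta$ when $B=1$, describes $X$ exactly at rate $2$. Hence $V_*(X,R)\le2/R$ for $R\le2$.

In class $\mathbb N$, fix the seed and a message cell $A$, and put $t=\Pr(A\mid B=1)$. Applying (10) conditionally on $B=1$ gives
$$\Pr(A)\,\|\mathbb E[X\mid A]\|^2\le\frac{2t}d\ln\frac1t.$$
Summing over at most $2^{b(U)}$ cells and averaging over the seed gives $\Gamma(X,R)\le2R\ln2/d$. By (6), for $R\le2$,
$$V_{\mathbb N}(X,R)\ge\frac d{2R\ln2}\ge\frac d3\,V_*(X,R).\qquad∎$$
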